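# Constant-factor algorithm and bounds for archetypal analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in $\mathbb R^d$, archetypal analysis seeks $K$ points of their convex hull whose own hull is close to every data point. Let $\mathrm{opt}_K$ be the best possible error. The known polynomial-time algorithms for this problem either lose a power of $\mathrm{opt}_K$ in the error, or return a number of archetypes that grows with $d$ or with $1/\mathrm{opt}_K$. We propose pseudo-point archetypal analysis (pp-AA), which prunes and averages the neighborhoods of a random walk on the data. For every $\delta\in(0,1/2)$, it returns $O_\delta(K^{1+\delta})$ archetypes with error $O(\delta^{-1}\log\delta^{-1})\cdot\mathrm{opt}_K$, in any dimension and with no assumption on the data. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, an error factor of order $1/\delta$ is necessary. Under the same assumptions, the optimal exponent of $K$ is exactly $2$ for every error factor strictly between $1$ and $2$.

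## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be arbitrary points with convex hull $\mathcal S$. A set of *archetypes* is a finite set $\mathcal Z\subset\mathcal S$. For $2\le K\le n$, define
$$
\mathrm{err}(\mathcal Z)=\max_{i}\mathrm{Dist}(X_i,\mathrm{conv}\,\mathcal Z),\qquad 
\mathrm{opt}_K=\min_{|\mathcal Z|\le K}\mathrm{err}(\mathcal Z). \tag{1}
$$
By convexity, $\mathrm{err}(\mathcal Z)$ is the Euclidean Hausdorff distance between $\mathrm{conv}\,\mathcal Z$ and $\mathcal S$. Our goal is to find few archetypes with error comparable to $\mathrm{opt}_K$. The task appears in several areas. *(1) Archetypal analysis.* Problem (1) is the model of Cutler and Breiman (1994), with the largest residual in place of the sum of squares. *(2) Separable nonnegative matrix factorization.* If the data are noisy mixtures of $K$ of the data points, then $\mathrm{opt}_K$ is at most the noise level, however ill-conditioned those points are. *(3) Convex autoencoding.* The archetypes form a dictionary in which every observation has a convex code (Blum, Har-Peled and Raichel, 2016).

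Provable methods are of two kinds. Those of the first kind recover the vertices of a well-conditioned polytope under small noise (e.g., Arora et al., 2012; Gillis and Vavasis, 2014; Jin et al., 2024). They give no guarantee when the conditioning assumption fails. Those of the second kind accept arbitrary input. Blum et al. (2016, Problem 2.5) posed the problem of approximating (1) in both size and error, and obtained the first three rows of Table 1. Their only bound that is free of $d$ and $n$ turns an error $\varepsilon$ into $\varepsilon^{1/3}$.

This leaves a basic question open: *how many archetypes does an efficient algorithm need in order to come within a constant factor of $\mathrm{opt}_K$?* For $\kappa>1$, let $\alpha(\kappa)$ be the infimum of the exponents $\alpha$ for which some randomized polynomial-time algorithm, on every input and with probability at least $3/4$, returns $O(K^\alpha)$ archetypes with error at most $\kappa\cdot\mathrm{opt}_K$. The bounds of Blum et al. do not show that $\alpha(\kappa)$ is finite for any $\kappa$.

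**Table 1.** Polynomial-time guarantees when error $\varepsilon$ is attainable with $K$ archetypes. Rows 1 and 2 assume that these archetypes are data points. Rows 2 and 3 assume that the data lie in the unit ball.

| Method | Number of archetypes | Error |
|---|---|---|
| Hitting set (Clarkson, 1993; Blum et al.) | $O(dK\log K)$ | $\varepsilon$ |
| Greedy set cover (Blum et al.) | $O(K(\delta\varepsilon)^{-2}\log n)$ | $(1+\delta)\varepsilon$ |
| Farthest point (Blum et al.) | $O(K\varepsilon^{-2/3})$ | $O(\varepsilon^{1/3})$ |
| Step 1 of pp-AA (Theorem 1) | $O_\delta(K^2\log K)$ | $(1+\delta)\varepsilon$ |
| pp-AA (Theorem 2) | $O_\delta(K^{1+\delta})$ | $O(\delta^{-1}\log\delta^{-1})\,\varepsilon$ |

**Our contributions.** We prove that, for a universal constant $C$,
$$
\alpha(\kappa)=2\quad(1<\kappa<2),\qquad\quad
1+\frac1{2\lfloor\kappa\rfloor-1}\ \le\ \alpha(\kappa)\ \le\ 1+\frac{C\log\kappa}{\kappa}\quad(\kappa\ge2). \tag{2}
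$$
The upper bounds are unconditional. The lower bounds assume the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Thus constant error is compatible with every exponent above $1$, but not with $K\,\mathrm{polylog}(K)$ archetypes. The gap of a factor $\log\kappa$ in (2) remains open.

The algorithm grows out of the pseudo-point idea of Jin et al. (2024). They observe that individual data points are poor candidates for vertices. They therefore delete points with too few neighbors and replace the others by neighborhood averages. In their Gaussian model, this reduces the estimation error. We show that in the worst case, pruning and averaging change the *exponent* of the problem: every method that returns data points needs $\Omega(K^2/\kappa)$ of them (Proposition 1).

Two changes are needed to make the idea work without a noise model. First, our neighborhoods come from a random walk defined by a convex program, rather than from Euclidean balls. Second, we prune inside each neighborhood, so that what remains lies entrywise below the neighborhoods of many other points.

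**Related literature.** The convex program is a version of the self-dictionary relaxation of Esser et al. (2012), Elhamifar et al. (2012) and Bittorf et al. (2012). Its analyses, including the recent one by Pan et al. (2025), concern recovery under separability. Averages of data points are also central to Bhattacharyya and Kannan (2020) and Bhattacharyya, Kannan and Kumar (2023), who assume well-separated vertices.

Our proofs borrow several classical ideas. Theorem 1 combines the $\varepsilon$-net argument of Haussler and Welzl (1987) with a perceptron cover (cf. Zhang, 2002). Nets and the perceptron are also used, separately, by Blum et al. Lemma 2 is a Doeblin-type minorization. Lemma 3 uses entropy increments of random walks, as in Benjamini et al. (2015). The passage from most pairs to all pairs in Lemma 4 is modeled on the paths-of-length-three argument for the Balog–Szemerédi–Gowers theorem (Sudakov, Szemerédi and Vu, 2005). The use of layers in Theorem 3 was suggested by the hardness proof for asymmetric $k$-center (Chuzhoy et al., 2005).

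## 2 A new algorithm for archetypal analysis

We start from a convex program in a row-stochastic matrix $P\in\mathbb R^{n\times n}$ and a vector $y\in\mathbb R^n$:
$$
\text{minimize }\varepsilon\quad\text{subject to}\quad P(i,j)\le y_j,\quad \sum_jy_j=K,\quad \Big\|X_i-\sum_jP(i,j)X_j\Big\|\le\varepsilon\quad\text{for all }i,j. \tag{3}
$$
All proofs are in the appendix.

**Lemma 1.** *The value of (3) is at most $\mathrm{opt}_K$. For any feasible $(P,y,\varepsilon)$ and any integer $t\ge1$, we have $P^t(i,j)\le y_j$ and $\|X_i-\sum_jP^t(i,j)X_j\|\le t\varepsilon$.*

We regard the row $P^t(i,\cdot)$ as a weighted neighborhood of $X_i$. For a nonzero vector $q\ge0$, write $|q|=\sum_jq(j)$, and call $X(q)=|q|^{-1}\sum_jq(j)X_j$ its *pseudo-point*.

Fix $T=2^m\ge2$ and put $\tau=T+2$. A finite family $\mathcal Q$ of such vectors *covers* the index $i$ if some nonnegative combination of its members has total mass at least $1/16$ and is entrywise at most $P^\tau(i,\cdot)$. Coverage can be tested by a linear program.

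**Lemma 2.** *If $\mathcal Q$ covers every index, then $\mathrm{err}(\{X(q):q\in\mathcal Q\})\le16\tau\varepsilon$.*

The entrywise requirement is the source of the difficulty. Approximation in total variation would not suffice, because a misplaced weight $\eta$ can cost $\eta\cdot\mathrm{diam}(\mathcal S)$, which is unrelated to $\varepsilon$. This is why we prune.

**Windows and centers.** Let $\mu$ be a distribution on the indices, and let $Z_0,\dots,Z_\tau$ be the Markov chain with $Z_0\sim\mu$ and transition matrix $P$. Bisect the time interval $[1,T+1]$ recursively, down to unit intervals. Each bisected interval $[a,c]$, with midpoint $b$, gives a *window* $J=(a,b,c)$. We write $t=b-a=c-b$. There are $T-1$ windows, on $m$ levels.

A *center* is a triple $\theta=(J,v,w)$ with $\Pr(Z_b=v,Z_c=w)>0$. Let $\pi$ be the distribution on centers that is proportional to $y_vP^t(v,w)$. Since $\sum_vy_v=K$,
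$$
\pi(\theta)\ge y_vP^t(v,w)/(KT). \tag{4}
$$

**Pruning.** We prune the neighborhood $P^{\tau-c}(w,\cdot)$ by comparing it with neighborhoods seen earlier in the walk. Let $G_\theta$ be the least $G\ge1$ such that the set $\{z:P^{\tau-c}(w,z)>G\,P^{\tau-b}(v,z)\}$ has mass at most $1/4$ under $P^{\tau-c}(w,\cdot)$. For values $(u,v,w,z)$ of $(Z_a,Z_b,Z_c,Z_\tau)$ that have positive probability, put
$$
\xi(u,v,w,z)=\frac{P^{2t}(u,w)\,P^{\tau-b}(v,z)}{P^t(v,w)\,P^{\tau-a}(u,z)},\qquad
\bar\xi_\theta(z)=\sum_u\Pr(Z_a=u\mid Z_b=v)\,\xi(u,v,w,z).
$$
The pruned neighborhood is
$$
q_\theta(z)=P^{\tau-c}(w,z)\cdot\mathbf 1\big\{P^{\tau-c}(w,z)\le G_\theta P^{\tau-b}(v,z)\big\}\cdot\mathbf 1\big\{\bar\xi_\theta(z)\le100T\big\}. \tag{5}
$$
The first test removes points that receive too little weight from $v$. The second removes points that receive too little weight from the predecessors of $v$.

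> **Algorithm 1: Pseudo-point archetypal analysis (pp-AA)**
>
> **Input:** $X_1,\dots,X_n$, $K$, and $T=2^m$.
>
> **Step 1** *(Subsample).* Solve (3), and draw $n_1=O(K^2\log K)$ indices from $y/K$, as in Theorem 1 with $\delta=1$. Discard all other points. Solve (3) again on the subsample, to within a factor $2$. From now on, $(P,y,\varepsilon)$ denotes this solution.
>
> **Step 2** *(Prune).* Let $\Lambda$ be an integer between $e^{53}K^{102m/T}$ and twice that number, and let $D=10^4T^3K\Lambda$. Start with $\mathcal Q=\emptyset$. Repeat the following $\lceil3\log n_1\rceil$ times, stopping early if every index is covered.
> - Let $\mu$ be uniform on the indices not covered by $\mathcal Q$.
> - Draw $\lceil160D\log(2n_1)\rceil$ independent centers from $\pi$, and add their nonzero vectors $q_\theta$ to $\mathcal Q$.
>
> **Step 3** *(Average).* Compute $X(q)$ for each $q\in\mathcal Q$.
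>
> **Output:** these pseudo-points.

**Remark 1.** For rational input, the running time is polynomial in the input length and $T$. The value of (3) is within a factor $\sqrt d$ of the value of the linear program that uses the maximum norm instead. It is therefore either zero or at least $2^{-\mathrm{poly}}$, so (3) can be solved to any prescribed relative accuracy. The vectors $q_\theta$ are then computed in rational arithmetic.

**Remark 2.** The algorithm does not need to know $\mathrm{opt}_K$. Step 2 uses only $P$ and $y$, and its analysis holds in every norm. The constants have not been optimized.

## 3 Bounds for methods that select data points

We first study Step 1 on its own. Jin et al. (2024) remove the ambient dimension by projecting onto a $(K-1)$-dimensional plane. Here the projection is needed only in the proof.

**Theorem 1.** *Let $\delta\in(0,1]$, and let $(P,y,\varepsilon)$ be feasible for (3) with $\varepsilon\le(1+\delta/5)\,\mathrm{opt}_K$. For a large universal constant $C$, draw*
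$$n_1=\big\lceil C\delta^{-1}K(K+\delta^{-2})\log(K/\delta)\big\rceil$$
*independent indices from $y/K$. With probability at least $7/8$, the selected points have error at most $(1+\delta)\,\mathrm{opt}_K$.*

If the output must consist of data points, the exponent $2$ cannot be lowered for any constant $\kappa$, even with unlimited computation.

**Proposition 1.** *For every $\kappa\ge1$ and every even $K\ge8\kappa$, there is a data set in which every subset with error at most $\kappa\cdot\mathrm{opt}_K$ has more than $K^2/(16\kappa)$ points.*

In the example, each of $K/2$ groups is well represented by its average. Each member of a group is displaced in its own direction, and many members are needed to cancel the displacements.

## 4 The bound for pp-AA and its near-optimality

### 4.1 Preliminary results

Fix $\mu$. For a window $J$, write $(x,u,v,w)=(Z_0,Z_a,Z_b,Z_c)$ and define the random variables
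$$
A_J=\frac{P^t(u,v)P^t(v,w)}{y_v\,P^{2t}(u,w)},\qquad
B_J=\max\Big\{1,\frac{\Pr(Z_a=u\mid Z_0=x,Z_b=v)}{\Pr(Z_a=u\mid Z_b=v)}\Big\},\qquad G_J=G_{(J,v,w)}.
$$
Here $A_J$ measures how well the two ends of the window determine its midpoint. The factors $B_J$ and $G_J$ measure what the start and the end of the whole walk reveal about the window. We call $J$ *good* if $A_JB_JG_J\le\Lambda$.

One step of the walk carries at most $\log K$ units of information. On each level, this budget is shared among the windows, which leads to the next lemma.

**Lemma 3.** *With probability at least $0.8$, some window is good.*

Splitting the walk at its first good window gives the key lemma.

**Lemma 4.** *There are numbers $\lambda_\theta(x)\ge0$, for $x$ in the support of $\mu$, such that:*

*(a) $\sum_\theta\lambda_\theta(x)q_\theta(z)\le P^\tau(x,z)$ for all $x$ and $z$;*

*(b) $\lambda_\theta(x)q_\theta(z)\le D\,\pi(\theta)P^\tau(x,z)$ for all $\theta$, $x$ and $z$;*

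*(c) $\sum_x\mu(x)\sum_\theta\lambda_\theta(x)|q_\theta|\ge1/2$.*

Part (b) has no exceptional pairs $(x,z)$. For this reason, a sample of about $D$ centers preserves (a) entrywise, up to a factor $2$.

### 4.2 Main theorems

**Theorem 2.** *With probability at least $3/4$, pp-AA returns*
$$O\big(T^3K^{1+102\log_2(T)/T}\log^2K\big)$$
*archetypes with error at most $200\,T\cdot\mathrm{opt}_K$. The implied constant is universal.*

Taking $T$ of order $\delta^{-1}\log\delta^{-1}$ gives the last row of Table 1. Neither the size nor the error factor depends on $n$, on $d$, or on the ratio of the diameter to $\mathrm{opt}_K$.

**Theorem 3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every integer $h\ge1$ and every $\kappa\in(1,h+1)$,*
$$\alpha(\kappa)\ge\frac{2h}{2h-1}.$$

In particular, an algorithm that returns $O(K^{1+\delta})$ archetypes must have an error factor of at least $1/(2\delta)$.

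These results prove (2). Theorem 1 gives $\alpha(\kappa)\le2$ for all $\kappa>1$, which also covers the upper bound for $2\le\kappa<400$ once $C$ is large. For $\kappa\ge400$, apply Theorem 2 with the largest power of two $T\le\kappa/200$. The lower bounds are Theorem 3 with $h=\lfloor\kappa\rfloor$.

## 5 Discussion

For error factors between $1$ and $2$, averaging does not improve the exponent: $K^{2+o(1)}$ data points suffice, and under the stated assumptions no efficient algorithm has a smaller exponent. For large constant factors, data points still require exponent $2$, while pseudo-points bring the exponent arbitrarily close to $1$.

Several questions remain. The factor $\log\kappa$ in (2) comes from the number of levels in Lemma 3, and we do not know whether it is necessary. We also do not know at which $\kappa$ the exponent first drops below $2$. Our results concern the largest residual, and make no claim about the sum-of-squares objective. Finally, the constants in Algorithm 1 are far too large for direct use, and we report no experiments.

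## Appendix A. Proofs of the preliminary lemmas

### A.1 Proof of Lemma 1

Write optimal archetypes as $v_k=\sum_jF(k,j)X_j$ for $k=1,\dots,K$, with $F$ row-stochastic. Choose a row-stochastic $E$ with $\|X_i-\sum_kE(i,k)v_k\|\le\mathrm{opt}_K$ for all $i$. Then $P=EF$, $y_j=\sum_kF(k,j)$ and $\varepsilon=\mathrm{opt}_K$ are feasible.

Each row of $P^t$ is an average of rows of $P$, so $P^t(i,j)\le y_j$. Let $X$ be the matrix with rows $X_i$. Then $X-P^tX=\sum_{s<t}P^s(X-PX)$, and every row of every summand has norm at most $\varepsilon$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal Z$ be the set of pseudo-points and let $e=\mathrm{err}(\mathcal Z)$. Since $i$ is covered,
$$\sum_jP^\tau(i,j)X_j=\beta p+(1-\beta)p'$$
for some $\beta\in[1/16,1]$, $p\in\mathrm{conv}\,\mathcal Z$ and $p'\in\mathcal S$. The distance to $\mathrm{conv}\,\mathcal Z$ is a convex function. It vanishes at $p$ and is at most $e$ at $p'$. By Lemma 1, $\mathrm{Dist}(X_i,\mathrm{conv}\,\mathcal Z)\le\tau\varepsilon+\frac{15}{16}e$. Maximizing over $i$ gives $e\le16\tau\varepsilon$. ∎

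### A.3 Proof of Lemma 3

*The factors $A_J$.* For $s<s'$, let $\ell(s,s')=\log\big[P^{s'-s}(Z_s,Z_{s'})/y_{Z_{s'}}\big]$. By Lemma 1, $\ell(s,s')\le0$. Since $\log A_J=\ell(a,b)+\ell(b,c)-\ell(a,c)$, the sum over the bisection tree telescopes:
$$
\sum_J\log A_J=\sum_{s=1}^T\ell(s,s+1)-\ell(1,T+1)\le-\ell(1,T+1).
$$
Given $Z_1$, the states $z$ with $P^T(Z_1,z)<y_z/(10K)$ have total probability at most $1/10$. Hence $\sum_J\log A_J\le\log(10K)$ with probability at least $0.9$.

*The factors $B_J$ and $G_J$.* For distributions $p\ll p'$, we have $\mathbb E_p\log_+(p'/p)\le\mathbb E_p(p'/p)\le1$. Therefore
$$\mathbb E_p\log_+(p/p')\le\mathrm{KL}(p\,\|\,p')+1. \tag{6}$$
Let $I$ denote mutual information. By (6) and the Markov property,
$$
\mathbb E\log B_J\le I(Z_0;Z_a\mid Z_b)+1=I(Z_0;Z_a)-I(Z_0;Z_b)+1.
$$
By (6) and Markov's inequality, $\log G_\theta\le4\,\mathrm{KL}\big(P^{\tau-c}(w,\cdot)\,\|\,P^{\tau-b}(v,\cdot)\big)+4$. Hence
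$$
\mathbb E\log G_J\le4I(Z_c;Z_\tau\mid Z_b)+4=4\big[I(Z_c;Z_\tau)-I(Z_b;Z_\tau)\big]+4.
$$
For every $s$, we have $I(Z_s;Z_{s+1})\le\mathbb E\,\mathrm{KL}(P(Z_s,\cdot)\,\|\,y/K)\le\log K$. By data processing, on $1\le s\le T+1$ the function $I(Z_0;Z_s)$ is nonincreasing, the function $I(Z_s;Z_\tau)$ is nondecreasing, and both take values in $[0,\log K]$. Windows on the same level have disjoint interiors. Summing level by level gives
$$
\mathbb E\sum_J\log(B_JG_J)\le5m\log K+5(T-1).
$$
The sum is nonnegative, so with probability at least $0.9$ it is at most ten times this bound.

*Conclusion.* When both events occur, the average of $\log(A_JB_JG_J)$ over the $T-1$ windows is at most
$$
50+\frac{\log(10K)+50m\log K}{T-1}\le53+\frac{102m}{T}\log K\le\log\Lambda.
$$
So some window is good. ∎

### A.4 Proof of Lemma 4

Order the windows by their right endpoints, breaking ties in a fixed way. The event that $J$ is the first good window is then determined by $Z_0,\dots,Z_c$.

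Fix $x$ in the support of $\mu$ and a center $\theta=(J,v,w)$. If $P^b(x,v)=0$, set $\lambda_\theta(x)=0$. Otherwise, let
$$\sigma(u)=\Pr(Z_a=u\mid Z_0=x,Z_b=v)=\frac{P^a(x,u)P^t(u,v)}{P^b(x,v)}.$$
With $x,v,w$ fixed, $A_J$ and $B_J$ are functions $A(u)$ and $B(u)$ of $u$. Let
$$\mathcal U=\{u:\sigma(u)>0,\ A(u)B(u)G_\theta\le\Lambda\},\qquad s=s_\theta(x)=\sigma(\mathcal U).$$
By the Markov property, $s=\Pr(J\text{ is good}\mid Z_0=x,Z_b=v,Z_c=w)$. Define
$$
\lambda_\theta(x)=\Pr(J\text{ is the first good window},\,Z_b=v,\,Z_c=w\mid Z_0=x)\cdot\mathbf 1\Big\{s\ge\frac1{100T}\Big\}.
$$

**Proof of (a).** By the Markov property at time $c$, the product $\lambda_\theta(x)q_\theta(z)$ is at most the probability, given $Z_0=x$, that $J$ is the first good window and $(Z_b,Z_c,Z_\tau)=(v,w,z)$. These events are disjoint for distinct $\theta$.

**Proof of (b).** We may assume that $\lambda_\theta(x)q_\theta(z)>0$. Write $\xi(u)=\xi(u,v,w,z)$, which is finite and positive on $\mathcal U$. The definitions of $A$ and $\xi$ give
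$$
P^{\tau-a}(u,z)=\frac{P^t(u,v)P^{\tau-b}(v,z)}{y_vA(u)\xi(u)}.
$$
It follows that
$$
\begin{aligned}
P^\tau(x,z)&\ge\sum_{u\in\mathcal U}P^a(x,u)P^{\tau-a}(u,z)
=\frac{P^b(x,v)P^{\tau-b}(v,z)}{y_v}\sum_{u\in\mathcal U}\frac{\sigma(u)}{A(u)\xi(u)}\\
&\ge\frac{P^b(x,v)\,q_\theta(z)}{y_v\Lambda}\sum_{u\in\mathcal U}\frac{\sigma(u)B(u)}{\xi(u)}.
\end{aligned}\tag{7}
$$
The last step uses $1/A(u)\ge B(u)G_\theta/\Lambda$ on $\mathcal U$, together with the first test in (5).

By the definition of $B$, we have $\sigma(u)/B(u)\le\Pr(Z_a=u\mid Z_b=v)$. The second test in (5) therefore gives
$$\sum_{u\in\mathcal U}\frac{\sigma(u)\xi(u)}{B(u)}\le\bar\xi_\theta(z)\le100T.$$
By the Cauchy–Schwarz inequality, the last sum in (7) is at least $s^2/(100T)$. We also have $\lambda_\theta(x)\le P^b(x,v)P^t(v,w)\,s$. Combining these bounds,
$$
\lambda_\theta(x)q_\theta(z)\le\frac{100T\Lambda}{s}\,y_vP^t(v,w)\,P^\tau(x,z).
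$$
Now (b) follows from $s\ge1/(100T)$ and (4).

**Proof of (c).** The left side of (c) is the probability that a good window exists and that, at the first one, $s\ge1/(100T)$ and $Z_\tau$ passes both tests in (5).

By Lemma 3, the definition of $G_\theta$ and the Markov property, with probability at least $0.8\cdot\frac34=0.6$ a good window exists and $Z_\tau$ passes the first test at the first such window.

Now fix a window $J$. Since $s$ is the conditional probability that $J$ is good, the probability that $J$ is good while $s<1/(100T)$ is at most $1/(100T)$.

Given $(Z_a,Z_c,Z_\tau)=(u,w,z)$, the law of $Z_b$ is $P^t(u,v)P^t(v,w)/P^{2t}(u,w)$. Hence
$$
\mathbb E[\xi\mid u,w,z]\le\frac{\sum_vP^t(u,v)P^{\tau-b}(v,z)}{P^{\tau-a}(u,z)}=1.
$$
By the Markov property, $\bar\xi=\mathbb E[\xi\mid Z_b,Z_c,Z_\tau]$, so $\mathbb E\bar\xi\le1$. Thus the second test fails at $J$ with probability at most $1/(100T)$.

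A union bound over the windows shows that the left side of (c) is at least $0.6-0.02>1/2$. ∎

## Appendix B. Analysis of methods that select data points

Both proofs use the following consequence of the separation theorem. For $\mathcal Z\subset\mathcal S$,
$$
\mathrm{err}(\mathcal Z)=\max_{\|f\|=1}\Big(\max_{p\in\mathcal S}\langle f,p\rangle-\max_{p\in\mathcal Z}\langle f,p\rangle\Big). \tag{8}
$$

### B.1 Proof of Theorem 1

Write $o=\mathrm{opt}_K$, $\eta=\delta/5$ and $\Delta=(1+\eta)^2o$. For a unit vector $f$, let $h_f=\max_i\langle f,X_i\rangle$ and define the caps
$$C_f(t)=\{j:\langle f,X_j\rangle\ge h_f-t\}.$$
Since $\Delta+2\eta o\le(1+\delta)o$, by (8) it suffices to show that the sample meets $C_f(\Delta+2\eta o)$ for every $f$.

*Caps are heavy.* If $i$ attains $h_f$, then $\sum_jP(i,j)(h_f-\langle f,X_j\rangle)\le(1+\eta)o$. By Markov's inequality, $P(i,\cdot)$ gives $C_f(\Delta)$ mass at least $\eta/(1+\eta)\ge\eta/2$. This is also true when $o=0$. Hence $C_f(\Delta)$ has probability at least $p=\eta/(2K)$ under $y/K$.

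*Symmetrization.* Suppose that the sample misses $C_f(\Delta+2\eta o)$ for some $f$. Draw a second, independent sample of size $n_1$. Since $pn_1\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, it has at least $pn_1/2$ members in $C_f(\Delta)$.

*Counting sets.* Condition on the $n_1$ unordered pairs formed by the two samples. Let $\Pi$ be the orthogonal projection onto the affine hull of $K$ optimal archetypes, and let $r_j=X_j-\Pi X_j$. Then $\|r_j\|\le o$.

For a given $f$, start with $\hat f=0$. While some sampled $j$ has $|\langle f-\hat f,r_j\rangle|>\eta o$, add $\pm\eta r_j/o$ to $\hat f$, with the sign of this inner product. Each update lowers $\|f-\hat f\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ updates. The final $\hat f$ therefore takes one of at most $(4n_1+1)^{1/\eta^2}$ values. On the double sample, the set
$$
H_f=\{j:\langle f,\Pi X_j\rangle+\langle\hat f,r_j\rangle\ge h_f-\Delta-\eta o\}
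$$
contains $C_f(\Delta)$ and is contained in $C_f(\Delta+2\eta o)$.

For fixed $\hat f$, the sets $H_f$ are nonnegativity sets of functions in a vector space of dimension at most $K+1$. They have VC dimension at most $K+1$. By Sauer's lemma, there are at most $(4n_1+1)^{K+1+1/\eta^2}$ sets $H_f$ in all.

Within each pair, the assignment to the two samples is uniform and independent. So a fixed set misses the first sample, while containing at least $pn_1/2$ members of the second, with probability at most $2^{-pn_1/2}$. The failure probability is thus at most
$$2(4n_1+1)^{K+1+1/\eta^2}\,2^{-pn_1/2},$$
which is below $1/8$ when $C$ is large. ∎

### B.2 Proof of Proposition 1

Let $k=K/2$, $\gamma=1/k$ and $\bar e=k^{-1}\sum_je_j\in\mathbb R^k$. The data are the following points of $\mathbb R^k\times\mathbb R^k$, for $j,\ell\in[k]$:
$$
u_j=(ke_j,\,0),\qquad p_{j,\ell}=\big(k[(1-\gamma)\bar e+\gamma e_j],\,e_\ell\big).
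$$
The average of group $\ell$ is $\bar p_\ell=(k\bar e,e_\ell)$. The point $(1-\gamma)\bar p_\ell+\gamma u_j$ is at distance $\gamma$ from $p_{j,\ell}$. Hence $\mathrm{opt}_K\le\gamma$.

Let $s=\lfloor k/(4\kappa)\rfloor\ge1$. Suppose that a subset contains at most $s$ points of some group $\ell$. Choose $F\subset[k]$ of size $s$ that contains their indices $j$. The linear functional
$$f(\zeta,\zeta')=\zeta'_\ell-\frac1{2s}\sum_{j\in F}\zeta_j$$
has norm at most $\sqrt5/2$. It equals $\frac12$ at $\bar p_\ell$. It equals $\frac12-\frac\gamma2(k/s-1)\ge0$ at $p_{j,\ell}$ for $j\in F$. It is nonpositive at all data points outside group $\ell$.

By (8), the error of the subset is at least $\gamma(k/s-1)/\sqrt5\ge\gamma(4\kappa-1)/\sqrt5>\kappa\gamma$. So a subset with error at most $\kappa\cdot\mathrm{opt}_K$ has more than $k/(4\kappa)$ points in each of the $k$ groups. ∎

## Appendix C. Proofs of the main theorems

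### C.1 Proof of Theorem 2

*Step 1.* By Theorem 1, with probability at least $7/8$ the subsample has error at most $2\,\mathrm{opt}_K$. Move each optimal archetype to its nearest point in the hull of the subsample. This shows that the optimum of the subsample is at most $3\,\mathrm{opt}_K$. By Lemma 1, the second solution of (3) has $\varepsilon\le6\,\mathrm{opt}_K$.

*One round of Step 2.* Condition on the earlier rounds, and let $\theta_1,\dots,\theta_S$ be the sampled centers. With $\lambda_\theta$ as in Lemma 4, put
$$
Y(x,z)=\frac1S\sum_{i=1}^S\frac{\lambda_{\theta_i}(x)}{\pi(\theta_i)}\,q_{\theta_i}(z),\qquad \bar Y(x)=\sum_\theta\lambda_\theta(x)|q_\theta|.
$$
By Lemma 4(a) and (b), $Y(x,z)$ is an average of independent terms in $[0,DP^\tau(x,z)]$ with mean at most $P^\tau(x,z)$. The Chernoff bound gives
$$\Pr\big(Y(x,z)>2P^\tau(x,z)\big)\le e^{-S/(3D)}.$$
Likewise, $\sum_zY(x,z)$ is an average of independent terms in $[0,D]$ with mean $\bar Y(x)$. If $\bar Y(x)\ge1/4$, then
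$$\Pr\Big(\sum_zY(x,z)<1/8\Big)\le e^{-S/(32D)}.$$
Except with probability $2n_1^2(2n_1)^{-5}$, none of these events occurs. In that case, $Y(x,\cdot)/2$ shows that every $x$ with $\bar Y(x)\ge1/4$ is covered.

We have $\bar Y\le1$ by Lemma 4(a), and $\mathbb E_\mu\bar Y\ge1/2$ by Lemma 4(c). Hence these indices make up at least one third of those that were uncovered.

*Conclusion.* We have $(2/3)^{3\log n_1}<1/n_1$, and at most $n_1$ successful rounds can take place. So with probability at least $15/16$, Step 2 covers every index. Lemma 2 and the triangle inequality bound the final error by
$$2\,\mathrm{opt}_K+16(T+2)\cdot6\,\mathrm{opt}_K\le200\,T\cdot\mathrm{opt}_K.$$
The number of pseudo-points is $O(D\log^2n_1)=O(T^3K\Lambda\log^2K)$. ∎

### C.2 Proof of Theorem 3

**The source problem.** Call a complete bipartite subgraph with $s$ vertices on each side an $s$-biclique. Manurangsi (2017, Lemma 9) proved the following. Under SSEH, for every $\delta>0$, it is NP-hard to distinguish bipartite graphs on $n_0+n_0$ vertices that contain a $(\frac12-\delta)n_0$-biclique from those with no $\delta n_0$-biclique.

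We use the amplified form that underlies his Theorem 3. Under our assumptions, for every $\eta>0$, no randomized polynomial-time algorithm distinguishes the following cases for a bipartite graph on $N+N$ vertices.

- **Yes:** there is a $\lceil N^{1-\eta}\rceil$-biclique.
- **No:** there is no $\lceil N^\eta\rceil$-biclique.

For completeness, we recall the amplification. Let $1/\delta$ be a large integer depending on $\eta$, and let $l$ be the least even integer with $N=\delta^{-l/2}\ge n_0^{2/\eta}$. Sample $N$ random $l$-tuples of vertices on each side, and join two tuples if they are adjacent in every coordinate. In the first case, each side of the product biclique receives at least $3^{-l}N\ge N^{1-\eta/2}$ tuples in expectation. In the second case, one side of any biclique lies in a product set of measure at most $\delta^{l/2}=1/N$. There are at most $2^{n_0l}$ product sets on each side, and each such set receives $j$ or more tuples with probability at most $1/j!$. Both conclusions therefore hold with high probability.

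Fix $h$, $\kappa<h+1$ and $\alpha<2h/(2h-1)$. Let $\eta$ be a small constant, to be chosen last, and let $N\to\infty$.

**Step 1: layers.** Let the edge set be $E\subset\mathbb Z_N\times[N]$. Put $s=\lceil N^{1-\eta}\rceil$ and $r=\lceil3N^\eta\log N\rceil$. Draw $t_1,\dots,t_r$ independently and uniformly from $\mathbb Z_N$. Let $V=[r]\times[N]$ and
$$W_0\big(x,(i,v)\big)=s^{-1}\,\mathbf 1\{(x+t_i,v)\in E\},\qquad x\in\mathbb Z_N,\ (i,v)\in V.$$
For $0\le j\le h$, let $\Omega_j=V^j\times\mathbb Z_N^{h-j}$. Let $\Omega$ be the disjoint union of these layers, let $M=|\Omega|$, and write $\mathrm{lev}(\omega)=j$ for $\omega\in\Omega_j$. Then $r^hN^h\le M\le(h+1)r^hN^h$.

If $\omega\in\Omega_j$ and $\omega'\in\Omega_{j+1}$ agree outside coordinate $j+1$, set $W(\omega,\omega')=W_0(\omega_{j+1},\omega'_{j+1})$. All other entries of $W$ are zero. Write $W_\omega$ for row $\omega$, and let $R=I+W+\dots+W^h$. Two states are joined by at most one path, so the entries of $R$ are at most $1$. The block of $R$ on $\Omega_0\times\Omega_j$ is $W_0^{\otimes j}\otimes I$.

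**Step 2: the data.** Add a symbol $*$ with $\mathrm{lev}(*)=h+1$ and $e_*=0\in\mathbb R^\Omega$. Put $L=M^3$. The data lie in $\mathbb R^\Omega\times\mathbb R^M$. For each $\ell\in[M]$, *copy* $\ell$ consists of the points
$$p_{\omega,\ell}=\big(Le_\omega,\ (1-\mathrm{lev}(\omega)/N)\,e_\ell\big),\qquad\omega\in\Omega\cup\{*\}.$$
The copies share the *base points*
$$u_g=(2rN^3Lg,\ 0),\qquad g\in\{0\}\cup\{e_\omega,\ e_\omega-W_\omega:\omega\in\Omega\}.$$
Finally, let $K=M(hr^hN^{h-1}+4)$.

**Step 3: the Yes case.** Let $U'\times V'$ be an $s$-biclique. With probability at least $1-N^{-2}$, every $x\in\mathbb Z_N$ has an index $i$ with $x+t_i\in U'$. Assume this event.

For $\omega\in\Omega_j$ with $j<h$, choose such an $i$ for $x=\omega_{j+1}$. Let $q$ be the uniform distribution on the $s$ states obtained by replacing coordinate $j+1$ of $\omega$ with $(i,v)$, for $v\in V'$. Then $q\le W_\omega$. At most $r^hN^{h-1}$ distinct vectors $q$ arise from each layer. For $j=h$, let $q=0$. In both cases, the point
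$$\big(Lq,\ (1-(j+1)/N)\,e_\ell\big) \tag{9}$$
lies in $\mathcal S$; for $j=h$ it is $p_{*,\ell}$. Take all points (9) and all base points as archetypes. There are at most $K$ of them.

With $\beta=N^{-2}$, we have the identity
$$
e_\omega=(1-\beta)q+(e_\omega-W_\omega)+\sum_{\omega'}\big(W_\omega-(1-\beta)q\big)(\omega')\,e_{\omega'}.
$$
The coefficients of $e_\omega-W_\omega$ and of the $e_{\omega'}$ are nonnegative and sum to at most $2rN$. Give the corresponding base points these coefficients divided by $2rN^3$, which is a total weight of at most $\beta$. Give weight $1-\beta$ to the point (9), and the remaining weight to $u_0$. This convex combination agrees with $p_{\omega,\ell}$ in the first block, and differs from it by at most $1/N+\beta$ in the second. Hence
$$\mathrm{opt}_K\le(1+o(1))/N. \tag{10}$$

**Step 4: rank-one minorants.** For a nonnegative matrix $H$, let $\rho(H)$ be the supremum of $|\lambda|\,|q|$ over nonnegative vectors with $\lambda(x)q(v)\le H(x,v)$ for all $x,v$. Then $\rho(I)=1$.

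Moreover, $\rho(H\otimes H')\le\rho(H)\rho(H')$. To see this, let $\lambda\otimes q\le H\otimes H'$, and let $\bar\lambda,\bar q$ be the marginals on the first coordinates. Fixing those coordinates gives $\bar\lambda(x)\bar q(v)\le H(x,v)\rho(H')$, and the claim follows.

Now consider the No case, and let $\lambda\otimes q\le W_0$. For each $i$, the sets $\mathrm{supp}(\lambda)+t_i$ and $\mathrm{supp}\,q(i,\cdot)$ span a complete bipartite subgraph of $E$. Such a subgraph has at most $N^{1+\eta}$ edges. Therefore
$$\rho(W_0)\le rN^{1+\eta}/s\le rN^{2\eta}=:\rho_0.$$
Summing over the layers, the block of $R$ on $\Omega_0\times\Omega$ satisfies
$$\rho\big(R|_{\Omega_0\times\Omega}\big)\le(h+1)\rho_0^h. \tag{11}$$

**Step 5: the No case.** Let $K'=N^{h-\eta}\rho_0^{-h}$, and let $\mathcal Z\subset\mathcal S$ have at most $MK'$ points. Write each of them as a convex combination of the data. Call it *heavy* for a copy if it gives that copy weight more than $1/2$. A point is heavy for at most one copy, so some copy $\ell$ has at most $K'$ heavy points. Fix this $\ell$.

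Consider the heavy points that give positive weight to $\{p_{\omega,\ell}:\omega\in\Omega\}$. Let $q_1,q_2,\dots$ be these weights, normalized to be probability vectors on $\Omega$. The set $F_k=\{\omega:q_k(\omega)\ge1/(2M)\}$ has $q_k$-mass at least $1/2$. For $x\in\Omega_0$, define
$$\lambda_k(x)=\min_{\omega\in F_k}\frac{R(x,\omega)}{q_k(\omega)}.$$
Applying (11) to $\lambda_k$ and the restriction of $q_k$ to $F_k$ gives $\sum_x\lambda_k(x)\le2(h+1)\rho_0^h$. Since $|\Omega_0|=N^h$, some $x\in\Omega_0$ satisfies
$$\sum_k\lambda_k(x)\le2(h+1)N^{-\eta}.$$
Fix this $x$, let $\omega_k$ attain the minimum in $\lambda_k(x)$, and put
$$\psi=(h+1)\sum_k\frac{e_{\omega_k}}{q_k(\omega_k)},\qquad\Phi=R\psi.$$
The vector $\Phi$ has four properties.

1. $\Phi\ge0$ and $\Phi-W\Phi=\psi\ge0$.
2. $\langle q_k,\Phi\rangle\ge\langle q_k,\psi\rangle\ge h+1$ for every $k$.
3. $\Phi(x)=(h+1)\sum_k\lambda_k(x)=o(1)$.
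4. $\|\Phi\|\le\sqrt M\,|\psi|\le2(h+1)M^{5/2}$, because $K'\le M$.

Consider the linear functional $f(\zeta,\zeta')=\zeta'_\ell-\langle\Phi,\zeta\rangle/(NL)$. By property 4, its norm is $1+o(1)$. By property 1, it is nonpositive at the base points and on all other copies. On copy $\ell$,
$$1-f(p_{\omega,\ell})=\frac{\mathrm{lev}(\omega)+\Phi(\omega)}N\ge0\quad(\omega\in\Omega),\qquad 1-f(p_{*,\ell})=\frac{h+1}N.$$
A point of $\mathcal Z$ that is not heavy for $\ell$ thus has $1-f\ge1/2$.

A heavy point has $1-f\ge(h+1)/N$. Indeed, by property 2 this holds on average over the part of its weight on $\{p_{\omega,\ell}:\omega\in\Omega\}$, and it holds at every other data point individually.

By property 3, $1-f(p_{x,\ell})=o(1/N)$. By (8),
$$\mathrm{err}(\mathcal Z)\ge(h+1-o(1))/N. \tag{12}$$

**Step 6: conclusion.** We have $K\le N^{2h-1+O(h\eta)}$ and $MK'\ge N^{2h-O(h\eta)}$. Since $\alpha<2h/(2h-1)$, we can choose $\eta$ so that $K^\alpha=o(MK')$. The instance has size polynomial in $N$.

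Suppose that a polynomial-time algorithm returns $O(K^\alpha)$ archetypes with error at most $\kappa\cdot\mathrm{opt}_K$, with probability at least $3/4$. By (10), its error in the Yes case is at most $(\kappa+o(1))/N$. By (12), its error in the No case is at least $(h+1-o(1))/N$. The error can be evaluated by convex programming, and $\kappa<h+1$. So the two cases can be distinguished with probability at least $2/3$, a contradiction. ∎

## References

- Arora, S., Ge, R., Kannan, R. and Moitra, A. (2012). Computing a nonnegative matrix factorization – provably. *STOC*.
- Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Annals of Probability*.
- Bhattacharyya, C. and Kannan, R. (2020). Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. *SODA*.
- Bhattacharyya, C., Kannan, R. and Kumar, A. (2023). Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.
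- Bittorf, V., Recht, B., Ré, C. and Tropp, J. (2012). Factoring nonnegative matrices with linear programs. *NeurIPS*.
- Blum, A., Har-Peled, S. and Raichel, B. (2016). Sparse approximation via generating point sets. *SODA*; arXiv:1507.02574.
- Chuzhoy, J., Guha, S., Halperin, E., Khanna, S., Kortsarz, G., Krauthgamer, R. and Naor, J. (2005). Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM*.
- Clarkson, K. (1993). Algorithms for polytope covering and approximation. *WADS*.
- Cutler, A. and Breiman, L. (1994). Archetypal analysis. *Technometrics*.
- Elhamifar, E., Sapiro, G. and Vidal, R. (2012). See all by looking at a few: sparse modeling for finding representative objects. *CVPR*.
- Esser, E., Möller, M., Osher, S., Sapiro, G. and Xin, J. (2012). A convex model for nonnegative matrix factorization and dimensionality reduction on physical space. *IEEE Transactions on Image Processing*.
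- Gillis, N. and Vavasis, S. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE TPAMI*.
- Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*.
- Jin, J., Ke, Z. T., Moryoussef, G., Tang, J. and Wang, J. (2024). Improved algorithm and bounds for successive projection. *ICLR*; arXiv:2403.11013.
- Manurangsi, P. (2017). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.
- Pan, J., Leplat, V., Ng, M. and Gillis, N. (2025). A provably-correct and robust convex model for smooth separable NMF. arXiv:2511.07109.
- Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. *STOC*.
- Sudakov, B., Szemerédi, E. and Vu, V. (2005). On a question of Erdős and Moser. *Duke Mathematical Journal*.
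- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR*.
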